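# On reaching distant set-points with a fixed number of gradient steps in derivative-penalized NMPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Alamir (2025) proposed to reach set-points beyond the prediction horizon by adding the terminal cost $\gamma^2\|f_c\|^2+\gamma\ell$ with a large $\gamma$, where $f_c$ is the state derivative and $\ell$ the stage cost. This paper asks how much of the resulting ill-conditioned problem has to be solved. We consider smooth, exactly modelled plants with a set of interior steady states on which, uniformly, the linearization is controllable within the horizon and $\ell$ has no critical point but the target. For all large $\gamma$, a number of gradient steps per sample that is independent of $\gamma$ steers the plant from near these steady states to the target, which is exponentially stable. One step suffices under fast sampling. The closed loop follows an explicit flow on the steady-state manifold, which is a gradient flow up to a small bias. Examples show that the derivative penalty cannot be dropped, and that exact optimization can fail for every $\gamma$ where the truncated solver succeeds.

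## 1. Introduction

Stability proofs for Nonlinear Model Predictive Control (NMPC) usually require that the target, or a terminal set around it, be reachable within the horizon. Saturations rule this out for distant targets. One remedy is to make the prediction end at a freely chosen steady state (Fagiano and Teel, 2013; Limon et al., 2018). Building on Alamir and Pannocchia (2021), Alamir (2025) instead puts a weight $\gamma^2$ on the terminal derivative and a weight $\gamma$ on the terminal stage cost. He describes the closed loop as following a reachable steady state that is updated without ever being computed.

His analysis concerns global minimizers as $\gamma\to\infty$, whereas his experiments stop the solver after 15 iterations. Since the problem becomes ill-conditioned as $\gamma$ grows, two questions arise. Must the iteration budget grow with $\gamma$, and hence with the distance to the target? And which law does the implicit steady state obey?

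Existing analyses of truncated solvers do not settle these questions. One family of results assumes that the exactly solved controller is stabilizing and shows that a linearly convergent solver tracks it (Graichen and Kugi, 2010; Liao-McPherson et al., 2020, 2022; Zanelli et al., 2021). Their conditions involve the contraction factor of the solver, which for a gradient method tends to one as $\gamma\to\infty$. A second family allows any number of iterations but relies on stabilizing terminal ingredients at the target (Scokaert et al., 1999; Feller and Ebenbauer, 2017). Westenbroek et al. (2021) avoid such ingredients by computing nearly stationary points over long horizons.

This paper studies Alamir's cost with $K$ projected gradient steps of size $h/\gamma^2$ per sampling period $\tau$. The model is exact, and the assumptions concern only a neighbourhood of the steady states: smoothness, inactive constraints, controllability of the linearization, and absence of spurious critical points. The results are the following.

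- For small $h$ and all large $\gamma$, the condition $Kh\ge\omega\tau$ gives convergence from near rest, with $\omega$ independent of $\gamma$ (Proposition 1). Other initial states are covered if the solver starts from a plan that brings them to rest (Corollary 1).
- The implicit steady state obeys an explicit differential equation. Up to a relative error of order $\tau/(Kh)$, it is the gradient flow of $\ell$ for the metric defined by the controllability Gramian (Proposition 2).
- On a planar linear plant, the derivative penalty is necessary. So are the order $\tau$ of $Kh$ and, at fixed $h$, the linear growth of $\gamma$ with the distance (Proposition 3).
- The assumptions do not imply that the exactly solved controller reaches the target (Proposition 4). Proposition 1 therefore cannot be obtained by tracking that controller.

Two ideas in the proof have antecedents. Alternating a shift with one correction of the predicted terminal error goes back to the Newton scheme of Lizarralde et al. (1999). Slow motion along a steady-state manifold appears in quasi-static control (Coron and Trélat, 2004), in reference governors and feedback optimization for pre-stabilized plants (Garone and Nicotra, 2016; Hauswirth et al., 2021), and in the tracking scheme of Berberich et al. (2022). The last is the closest in its assumptions, but it solves a quadratic program with a terminal equality constraint at each update. Here the plant may be unstable, no stabilizing feedback is supplied, and no optimization problem is solved to completion.

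Section 2 defines the controller and Section 3 lists the assumptions. Section 4 proves the main results, Section 5 treats the examples, and Section 6 concludes.

## 2. Definitions and Notation

Consider $\dot x=f_c(x,u)$ with $x\in\mathbb R^n$ and $u$ in a compact convex set $\mathbb U\subset\mathbb R^m$. Solutions are assumed to exist for all positive times. Let $f$ be the exact zero-order-hold discretization with period $\tau$. As in Alamir (2025), the input being applied is part of the extended state $z=(x,u)$, and $F(z,v):=(f(z),v)$.

The maps $f_c$ and $\ell\ge0$ are of class $C^2$. The target is $z=0$, with $f_c(0)=0$ and $\ell(0)=0$. A zero of $f_c$ is called a *steady pair*.

Let $N\ge2$ and $T:=(N-1)\tau$. A plan $\mathbf u=(u_1,\dots,u_N)\in\mathbb U^N$ generates $z^{\mathbf u}_0=z$ and $z^{\mathbf u}_{i+1}=F(z^{\mathbf u}_i,u_{i+1})$. Its *terminal pair* is $\zeta:=z^{\mathbf u}_N$, and its cost is

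$$J(\mathbf u\,|\,z):=\gamma^2\|f_c(\zeta)\|^2+\gamma\ell(\zeta)+S,\qquad S:=\sum_{i=0}^N\ell(z_i^{\mathbf u}).\tag{1}$$

Gradients with respect to $\mathbf u$ refer to the inner product $\tau\sum_{i<N}u_i^\top v_i+u_N^\top v_N$. We also write $\|\mathbf u\|_\infty=\max_i\|u_i\|$.

The closed loop has state $(z,\mathbf u)$. One sample consists of $K\ge1$ *iterations*

$$\mathbf u\leftarrow\operatorname{proj}_{\mathbb U^N}\bigl(\mathbf u-h\gamma^{-2}\nabla J(\mathbf u\,|\,z)\bigr),\tag{2}$$

followed by one *shift*

$$(z,\mathbf u)\leftarrow\bigl(F(z,u_1),\,(u_2,\dots,u_N,u_N)\bigr).\tag{3}$$

We say that $(z,\mathbf u)$ is *within $\Delta$ of rest at* a steady pair $s=(x^s,u^s)$ if $\|z-s\|\le\Delta$ and $\|u_i-u^s\|\le\Delta$ for all $i$. It is *at rest* if $\Delta=0$.

**Further notation.** Let $R(z)=[A(z)\ \ B(z)]$ be the Jacobian of $f_c$, and let $\Psi:=\int_0^\tau e^{At}dt$. The controllability Gramian of the extended state is

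$$\Gamma:=\operatorname{diag}\Bigl(\frac1\tau\sum_{i=0}^{N-2}e^{iA\tau}\Psi BB^\top\Psi^\top e^{iA^\top\tau},\ I_m\Bigr),\tag{4}$$

and we set $H:=R\Gamma R^\top$.

Put $\epsilon:=1/\gamma$ and let $u_0$ be the input component of $z$. With a closed-loop state we associate

$$r:=f_c(\zeta),\qquad E:=\max_{0\le i<N}2^{i/N}\|u_i-u_N\|,\qquad V:=\gamma\|r\|^2+\ell(\zeta)+E^2.\tag{5}$$

Thus $E$ measures how far the plan is from being constant. The function $V$ will be the Lyapunov function.

## 3. Working assumptions

Fix an open set $\mathcal O\subset\mathbb R^n\times\mathbb U$ containing $0$. In applications it is a region in which the state constraints hold. For a level $\bar\ell\in(0,\infty]$, define

$$\mathcal M:=\{s\in\mathcal O\ |\ f_c(s)=0,\ \ell(s)\le\bar\ell\},\qquad G:=1+\sup_{\mathcal M}\|\nabla\ell\|.$$

We first need regularity around $\mathcal M$.

**Assumption 1.** $G$ is finite, and there are $\rho,b>0$ such that $\mathcal O$ contains the open $\rho$-neighbourhood of $\mathcal M$ and $\|Df_c\|,\|D^2f_c\|,\|D^2\ell\|\le b$ on $\mathcal O$.

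Reachability is required only of the linearizations.

**Assumption 2.** There is $\lambda>0$ such that $\Gamma(s)\succeq\lambda I$ for all $s\in\mathcal M$.

The last two assumptions concern the stage cost. They share a constant $\mu>0$.

**Assumption 3.** For all $s\in\mathcal M$, $\|\Pi(s)\nabla\ell(s)\|\ge\mu\|\nabla\ell(s)\|$, where $\Pi(s)$ is the orthogonal projector onto $\ker R(s)$.

**Assumption 4.** For all $z\in\mathcal O$, $\min\{\ell(z),\|\nabla\ell(z)\|^2\}\ge\mu\min\{1,\|z\|^2\}$.

These assumptions can be read as follows.

- Assumption 1 keeps the steady pairs away from the constraints. The set $\mathcal M$ is closed but may be unbounded.
- The first block of (4) differs by $O(\tau)$ from the continuous-time Gramian on $[0,T]$. If that Gramian is uniformly positive definite, Assumption 2 holds with one $\lambda$ for all small $\tau$.
- Assumption 3 is an infinitesimal counterpart of Alamir's contraction condition, imposed at steady pairs only. If $\mathcal M$ is compact and $D^2\ell(0)\succ0$, it holds whenever the restriction of $\ell$ to the steady-state manifold has no critical point in $\mathcal M\setminus\{0\}$.
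- Assumption 4 holds for every positive definite quadratic cost.

We call $(n,m,T,\rho,b,\lambda,\mu)$ the *data*. In Section 4, the letters $c$ and $C$ denote positive constants that depend only on the data, and *small* means below such a constant. These constants do not depend on $\tau,N,K,h,\gamma,\bar\ell$ or $G$.

## 4. Main results

The proof follows the terminal pair $\zeta$. An iteration moves $\zeta$ by approximately a preconditioned gradient step on

$$\phi:=\|f_c\|^2+\epsilon\ell,$$

while a shift moves it along the open-loop flow. We show that the first effect dominates the second. Throughout, we write

$$p:=\nabla\phi(\zeta)=2R(\zeta)^\top r+\epsilon\nabla\ell(\zeta),\qquad q:=\epsilon\bigl(\|\nabla\ell(\zeta)\|+E\bigr),\qquad Y:=\|r\|+q.$$

The first lemma shows that the two terms of $p$ cannot cancel, however small $\epsilon$ is. This is what makes the budget independent of $\gamma$.

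**Lemma 1.** *Under Assumptions 1–3 there are $\delta_1,C_0,c_1>0$, depending only on the data, such that the following hold whenever $\operatorname{dist}(\zeta,\mathcal M)\le\delta_1$.*

1. *$cI\preceq\Gamma(\zeta)\preceq CI$ and $c_1I\preceq H(\zeta)\preceq CI$.*
2. *There is a steady pair $s\in\mathcal O$ with $\|s-\zeta\|\le C_0\|r\|$ and $\ell(s)\le\ell(\zeta)+CG\|r\|$.*
3. *If $\operatorname{dist}(\zeta,\mathcal M)\le C_0\|r\|$, and $\|r\|$ and $\epsilon$ are small, then*

$$\|p\|\ge c\bigl(\|r\|+\epsilon\|\nabla\ell(\zeta)\|\bigr).\tag{6}$$

**Proof.** Let $\hat s\in\mathcal M$ be nearest to $\zeta$. At $\hat s$, for a unit vector $v\in\mathbb R^n$ and $0\le t\le T$,

$$\|v^\top e^{At}B\|\le\|v^\top B\|+bTe^{bT}\|v^\top A\|\le C\|R^\top v\|.$$

Since $e^{iA\tau}\Psi B=\int_{i\tau}^{(i+1)\tau}e^{At}B\,dt$, Assumption 2 gives $\lambda\le C\|R^\top v\|^2$. So $R(\hat s)$ has full row rank, with singular values at least some $\sigma>0$ that depends only on the data. Item 1 follows because $R$ and $\Gamma$ are bounded and Lipschitz near $\hat s$, uniformly in $N$.

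For item 2, iterate $\xi\leftarrow\xi-R(\hat s)^\dagger f_c(\xi)$ from $\xi=\zeta$. In the ball of radius $\min\{\rho/2,\sigma/(2b)\}$ about $\hat s$, each step at least halves $\|f_c(\xi)\|$. The total length of the steps is then at most $2\|r\|/\sigma\le2b\delta_1/\sigma$, so the iterates stay in this ball if $\delta_1$ is small. They converge to a steady pair $s$, and we may take $C_0=2/\sigma$. The bound on $\ell(s)$ holds because $\|\nabla\ell\|\le CG$ in the ball.

For item 3, put $\hat p:=2R(\hat s)^\top r+\epsilon\nabla\ell(\hat s)$. Projecting onto $\ker R(\hat s)$ gives $\|\hat p\|\ge\mu\epsilon\|\nabla\ell(\hat s)\|$. Consequently $2\sigma\|r\|\le(1+1/\mu)\|\hat p\|$. This is (6) with $R$ and $\nabla\ell$ evaluated at $\hat s$. Replacing $\hat s$ by $\zeta$ changes each side by at most $C(\|r\|+\epsilon)\|r\|$, which is absorbed by decreasing $c$. $\square$

Call a closed-loop state *regular* if

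$$\|r\|\le\delta,\qquad E\le\delta,\qquad\operatorname{dist}(\zeta,\mathcal M)\le C_0\|r\|.$$

In Lemmas 2–4, Assumptions 1–3 hold and the four numbers

$$\delta,\qquad h,\qquad\frac{\tau}{Kh},\qquad\kappa:=\frac{KNG}{\gamma}$$

are small. At a regular state we then have $q\le C\epsilon G$ and $Y\le\delta+C\kappa$. A prime marks values after an iteration, and a superscript $+$ marks values after a shift.

**Lemma 2.** *At a regular state, the predicted continuous-time trajectory lies in $\mathcal O$ and satisfies*

$$\|z(t)-\zeta\|\le C(\|r\|+E),\qquad0\le t\le N\tau.\tag{7}$$

*The projection in (2) is inactive, and*

$$\|\zeta'-\zeta+h\Gamma(\zeta)p\|\le Ch(Y+E+\epsilon N)Y,\qquad\|\zeta'-\zeta\|+|E'-E|\le ChY.\tag{8}$$

*A shift gives*

$$\|\zeta^+-\zeta\|\le C\tau\|r\|,\qquad\|r^+\|\le e^{b\tau}\|r\|,\qquad E^+\le2^{-1/N}E.\tag{9}$$

**Proof.** We work in the ball of radius $\rho$ about a point $\hat s\in\mathcal M$ nearest to $\zeta$. The estimates below are small, so by continuity the trajectories concerned do not leave this ball.

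Along the prediction, $\|\dot x\|\le\|r\|+bE+b\|x-x_N\|$. Since $N\tau\le2T$, Gronwall's inequality backwards from the final time gives (7).

Let $\Xi$ be the transition matrix of $A(z(t))$. For $1\le i<j\le N$,

$$\frac{\partial x_j}{\partial u_i}=\int_{i\tau}^{(i+1)\tau}\Xi(j\tau,t)B(z(t))\,dt.$$

This matrix has norm at most $C\tau$. By (7), freezing $A$ and $B$ at $\zeta$ changes it by at most $C\tau(\|r\|+E)$. Hence $D:=\partial\zeta/\partial\mathbf u$ and its adjoint satisfy

$$\|D\mathbf v\|\le C\|\mathbf v\|_\infty,\qquad\|D^*p\|_\infty\le C\|p\|,\qquad\|DD^*-\Gamma(\zeta)\|\le C(\|r\|+E).$$

Using also $1/\tau\le N/T$, we get

$$\epsilon^2\|\nabla S\|_\infty\le C\epsilon^2N\max_i\|\nabla\ell(z_i^{\mathbf u})\|\le C\epsilon NY.$$

The unprojected step is $\mathbf v=-h(D^*p+\epsilon^2\nabla S)$. Since $\|p\|\le CY$, it satisfies $\|\mathbf v\|_\infty\le ChY$. Each $u_i+v_i$ is therefore closer than $\rho$ to the input component of $\hat s$, and so belongs to $\mathbb U$.

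The step moves the predicted trajectory by at most $C\|\mathbf v\|_\infty$. This displacement solves the variational equation up to a forcing term of size $C\|\mathbf v\|_\infty^2$. Thus $\|\zeta'-\zeta-D\mathbf v\|\le C\|\mathbf v\|_\infty^2$, and (8) follows.

Finally, $\zeta^+$ is obtained from $\zeta$ by holding $u_N$ for one period, during which $\frac{d}{dt}f_c=Af_c$. This gives the first two bounds in (9). The third follows from (3) and (5). $\square$

These estimates yield the effect of one iteration on $r$ and $V$.

**Lemma 3.** *There is $C_1\ge c_1$, depending only on the data, such that an iteration from a regular state satisfies*

$$\|r'\|\le(1-c_1h)\|r\|+C_1hq,\qquad|q'-q|\le Ch\epsilon Y,\tag{10}$$

$$\epsilon(V'-V)\le-chY^2+Ch\epsilon^2E^2.\tag{11}$$

**Proof.** By (8) and Taylor's formula,

$$\bigl\|r'-(I-2hH)r+h\epsilon R\Gamma\nabla\ell\bigr\|\le Ch(Y+E+\epsilon N)Y,\tag{12}$$

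with all coefficients evaluated at $\zeta$. For small $h$ we have $\|I-2hH\|\le1-2c_1h$. For small $\delta$ and $\kappa$, the right-hand side of (12) is at most $c_1h(\|r\|+q)$. This proves the first bound in (10), and the second follows from (8).

The Hessian of $\phi$ is bounded by $C$ in the ball used above. Therefore

$$\phi(\zeta')-\phi(\zeta)\le-h\,p^\top\Gamma p+Ch(\delta+\kappa+h)Y^2.$$

By (6), $\|p\|\ge c(Y-\epsilon E)\ge0$, so $p^\top\Gamma p\ge cY^2-C\epsilon^2E^2$. By (8),

$$\epsilon(E'^2-E^2)\le ChY\epsilon E+Ch^2Y^2.$$

Since $\epsilon V=\phi(\zeta)+\epsilon E^2$, adding these bounds and applying Young's inequality to the product $Y\cdot\epsilon E$ gives (11). $\square$

We next combine the $K$ iterations with the shift.

**Lemma 4.** *If the state at the start of sample $k$ and its $K$ iterates are regular, then*

$$\epsilon(V_{k+1}-V_k)\le-cKh\,Y_{k+1}^2.\tag{13}$$

**Proof.** Index the iterates by $(j)$, $j=0,\dots,K$, and put $\Sigma:=h\sum_{j<K}Y_{(j)}^2$.

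The quantity $\max\{\|r\|,(C_1/c_1)q\}$ is comparable to $Y$. By (10), an iteration multiplies it by at most $1+Ch\epsilon$. Since $Kh\epsilon\le\kappa$, we get $Y_{(K)}\le CY_{(j)}$ for all $j$, and hence

$$\Sigma\ge cKh\,Y_{(K)}^2.$$

By (8) and the Cauchy–Schwarz inequality, $E_{(j)}^2\le2E_{(K)}^2+CKh\Sigma$. Summing (11) gives

$$\epsilon(V_{(K)}-V_k)\le-(c-C\kappa^2)\Sigma+CKh\epsilon^2E_{(K)}^2.$$

By (9), $\|p\|\le CY$ and Taylor's formula, the shift gives

$$\epsilon(V_{k+1}-V_{(K)})\le C\tau Y_{(K)}^2-\frac{c\epsilon}{N}E_{(K)}^2.$$

Add the last two inequalities. The coefficient of $E_{(K)}^2$ is negative because $KN\epsilon\le\kappa$ is small. The term $C\tau Y_{(K)}^2$ is absorbed by the term in $\Sigma$ because $\tau/(Kh)$ is small. Finally, (9) gives $Y_{k+1}\le CY_{(K)}$. $\square$

To state the main result, fix a finite margin $0<\eta\le\bar\ell/G$ and put

$$\mathcal M_\eta:=\{s\in\mathcal M\ |\ \ell(s)\le\bar\ell-\eta G\}.$$

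**Proposition 1.** *Let Assumptions 1–4 hold. There are $h_0,\omega>0$ depending only on the data, and $\Delta_0,C_\star>0$ depending only on the data and $\eta$, with the following property. If*

$$0<h\le h_0,\qquad Kh\ge\omega\tau,\qquad\gamma\ge C_\star KNG,\tag{14}$$

*then the origin of the closed loop (2)–(3) is locally exponentially stable. Moreover, from every initial state within $\Delta\le\Delta_0$ of rest at some $s_0\in\mathcal M_\eta$:*

1. *the projection is never active, and the continuous-time trajectory stays in $\mathcal O$, within $C(\Delta+KNG/\gamma)$ of $\mathcal M$;*
2. *the closed-loop state tends to the origin, and*

$$V_{k+1}\le V_k-c\,\frac{Kh}{\gamma}\min\{1,V_{k+1}\}.\tag{15}$$

*In particular, $K=1$ and $h=h_0$ are admissible whenever $\tau\le h_0/\omega$.*

**Proof.** Fix $\delta$, $h_0$ and $\omega\ge\max\{1,2b/c_1\}$ so that Lemmas 2–4 apply. List in order the states visited after every iteration and every shift. The argument has three steps.

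- If all states before a given one are regular, then the given one satisfies

$$\|r\|+E\le C(\Delta+\kappa),\qquad\ell(\zeta)\le\ell(s_0)+CG(\Delta+\sqrt\kappa).\tag{16}$$

- These bounds make the given state regular as well.
- Lemma 4 then applies at every sample.

*Step 1.* Initially, Gronwall's inequality gives $\|\zeta-s_0\|+\|r\|+E\le C\Delta$, so (16) holds there.

Let $\nu$ be the total number of iterations performed. A stretch containing $j$ iterations contains at most $j/K+1$ shifts, and $b\tau\le c_1Kh/2$. Over such a stretch, the factors multiplying $\|r\|$ in (9) and (10) have product at most $e^{bT}e^{-c_1hj/2}$. Since $q\le C\epsilon G$, summing a geometric series gives

$$\|r\|\le C\Delta e^{-c_1h\nu/2}+C\epsilon G.\tag{17}$$

The same bound holds for $Y$ at the regular states.

An iteration increases $E$ by at most $ChY$, and a shift multiplies it by at most $2^{-1/N}$. Hence

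$$E\le C\Delta+CKh\,\epsilon G\sum_{j\ge0}2^{-j/N}\le C(\Delta+\kappa).$$

This proves the first bound in (16).

For the second, let $k_1$ be the least integer with $e^{-c_1Khk_1/2}\le\epsilon G$. Then $Khk_1\le Kh+C\log(1/(\epsilon G))$. By (8), (9), (17) and $\tau\le Kh$, the total length of the moves of $\zeta$ up to the start of sample $k_1$ is at most

$$C\Delta+C\epsilon G\,Khk_1\le C(\Delta+\sqrt\kappa).$$

Along these moves $\|\nabla\ell\|\le CG$, so the bound on $\ell(\zeta)$ holds up to that time.

At the start of sample $k_1$, (17) gives $\gamma\|r\|^2\le C\epsilon G^2\le C\kappa G$. Therefore

$$V_{k_1}\le\ell(s_0)+CG(\Delta+\sqrt\kappa).$$

Afterwards $V$ does not increase over a completed sample, by Lemma 4. Within a sample it increases by at most $C\kappa$, by (11). Since $\ell(\zeta)\le V$, (16) follows.

*Step 2.* The given state is either the initial one or one move away from a regular one. Hence $\operatorname{dist}(\zeta,\mathcal M)\le C(\delta+\Delta+\kappa)$, which we may assume is at most $\delta_1$. Lemma 1 and (16) provide a steady pair $s\in\mathcal O$ with

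$$\|s-\zeta\|\le C_0\|r\|,\qquad\ell(s)\le\ell(s_0)+CG(\Delta+\sqrt\kappa).$$

Choose $\Delta_0$ and $1/C_\star$ so small that $C(\Delta+\sqrt\kappa)\le\min\{\delta,\eta\}$. Then $s\in\mathcal M$ and the state is regular. By induction all states are regular, and item 1 follows from Lemma 2 and (16).

*Step 3.* For $\|z\|<\rho$ we have $\ell(z)\le b\|z\|^2/2$. Assumption 4 therefore gives $\|\nabla\ell\|^2\ge c\min\{1,\ell\}$ on $\mathcal O$, so that

$$\gamma^2Y^2\ge\gamma^2\|r\|^2+\|\nabla\ell(\zeta)\|^2+E^2\ge c\min\{1,V\}.$$

Thus (13) implies (15). Hence $V_k\to0$, geometrically once $V_k\le1$.

By Assumption 4 and (7), a regular state with small $V$ satisfies $\|z\|^2+\|\mathbf u\|_\infty^2\le CV$. Conversely, $V\le C\gamma(\|z\|^2+\|\mathbf u\|_\infty^2)$ near the origin. Since $0\in\mathcal M_\eta$, convergence and exponential stability follow. $\square$

With $h=h_0$ and $\gamma=C_\star KNG$, the rate in (15) per unit time is at least $ch_0/(2C_\star TG)$. It does not deteriorate as $\tau\to0$ or when $K=1$.

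The plant need not start near rest, provided the initial plan stops it.

**Corollary 1.** *In the setting of Proposition 1, fix $\tau,h,K$ satisfying the first two conditions in (14). Let $\mathcal C$ be a compact set of closed-loop states with admissible inputs whose terminal pairs lie in $\mathcal M_\eta$. Then there is a neighbourhood of $\mathcal C$ from which the closed loop converges to the origin for all sufficiently large $\gamma$.*

**Proof.** The closed-loop map is jointly continuous in $(z,\mathbf u,\epsilon)$, including at $\epsilon=0$. If $\epsilon=0$ and $r=0$, the gradient in (2) vanishes and the plan is executed unchanged. So for $\epsilon=0$, $N$ samples bring each state in $\mathcal C$ to rest at its terminal pair. By compactness, for small $\epsilon$ they bring a fixed neighbourhood of $\mathcal C$ within $\Delta_0$ of rest at points of $\mathcal M_\eta$. Proposition 1 applies from then on. $\square$

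It remains to identify the implicit steady state. Near $\mathcal M$, define

$$L:=\Gamma R^\top H^{-1},\quad P:=(I-LR)\Gamma,\quad\Theta:=(I-2hH)^K,\quad\Lambda:=(I-LR)\begin{bmatrix}\Psi\\0\end{bmatrix},$$

and the vector field

$$X:=-P\nabla\ell-\frac1{2Kh}\,\Lambda\,(I-\Theta e^{A\tau})^{-1}(I-\Theta)L^\top\nabla\ell.\tag{18}$$

Since $RL=I$, both terms of $X$ lie in $\ker R$. For $v\in\ker R$ we have $v^\top\Gamma^{-1}P\nabla\ell=v^\top\nabla\ell$. So $P\nabla\ell$ is the gradient of $\ell$ on the steady-state manifold for the metric $v^\top\Gamma^{-1}v$. This metric is the least input energy that moves the linearized terminal pair by $v$.

**Proposition 2.** *In the setting of Proposition 1, with $\omega$ increased if necessary, fix $\tau,h,K$. Then*

$$\|X+P\nabla\ell\|\le C\frac{\tau}{Kh}\|\nabla\ell\|\quad\text{on }\mathcal M,\tag{19}$$

*and the solution of $\dot s=X(s)$ with $s(0)=s_0\in\mathcal M_\eta$ stays in $\mathcal M$. For each $t_1>0$, the closed loop started from rest at $s_0$ satisfies*

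$$\max_{0\le k\le t_1\gamma/(Kh)}\bigl\|z_k-s(kKh/\gamma)\bigr\|=O(1/\gamma)\qquad\text{as }\gamma\to\infty.\tag{20}$$

**Proof.** Near $\mathcal M$ we have

$$\|\Theta\|\,\|e^{A\tau}\|\le\varrho:=e^{-c_1Kh}<1,\qquad\|I-\Theta\|\le C\min\{1,Kh\}\le C(1-\varrho),\qquad\|\Lambda\|\le C\tau.$$

These bounds give (19). Also,

$$\nabla\ell^\top P\nabla\ell=\max_{v\in\ker R\setminus\{0\}}\frac{(v^\top\nabla\ell)^2}{v^\top\Gamma^{-1}v}\ge c\|\Pi\nabla\ell\|^2.$$

By Assumption 3, $\nabla\ell^\top X\le-c\|\nabla\ell\|^2$ on $\mathcal M$ if $\omega$ is large enough. Since $X$ is bounded and $RX=0$, the solution exists for all $t\ge0$ and stays in $\mathcal M$.

In the rest of the proof, $O(\cdot)$ may depend on everything but $\gamma$ and $k$. By (16) with $\Delta=0$, we have $Y+E=O(\epsilon)$ throughout. So $\zeta$ moves by $O(\epsilon)$ during a sample, and we may freeze all coefficients at $\zeta_k$ at the price of errors $O(\epsilon^2)$.

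Let $\tilde r_k$ be the value of $r$ just before the shift. From (12) and the linearized flow,

$$\tilde r_k=\Theta r_k-\frac\epsilon2(I-\Theta)L^\top\nabla\ell+O(\epsilon^2),\qquad r_{k+1}=e^{A\tau}\tilde r_k+O(\epsilon^2).$$

Split each move of $\zeta$ using the projectors $I-LR$ and $LR$. Since $(I-LR)\Gamma R^\top=0$, (8) gives

$$\zeta_{k+1}-\zeta_k=-\epsilon KhP\nabla\ell+\Lambda\tilde r_k+L(r_{k+1}-r_k)+O(\epsilon^2).\tag{21}$$

Define

$$\tilde r^\circ:=-\frac\epsilon2(I-\Theta e^{A\tau})^{-1}(I-\Theta)L^\top\nabla\ell,\qquad e_k:=r_k-(e^{A\tau}\tilde r^\circ)(\zeta_k).$$

The function $e^{A\tau}\tilde r^\circ$ changes by $O(\epsilon^2)$ per sample. Therefore

$$\tilde r_k-\tilde r^\circ(\zeta_k)=\Theta e_k+O(\epsilon^2),\qquad e_{k+1}=e^{A\tau}\Theta e_k+O(\epsilon^2).$$

It follows that $e_k=O(\epsilon\varrho^k+\epsilon^2)$, and (21) becomes

$$\zeta_{k+1}=\zeta_k+\epsilon Kh\,X(\zeta_k)+O(\epsilon\varrho^k+\epsilon^2).$$

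This is Euler's scheme for a Lipschitz field, with errors whose sum over $O(1/\epsilon)$ steps is $O(\epsilon)$. The discrete Gronwall inequality gives (20) with $\zeta_k$ in place of $z_k$. Finally, $z_k-\zeta_k=O(\epsilon)$ by (7). $\square$

## 5. Illustrative examples

### 5.1. The planar aircraft

The example of Alamir (2025) is

$$\ddot y_1=-u_1\sin\theta+0.4\,u_2\cos\theta,\qquad\ddot y_2=u_1\cos\theta+0.4\,u_2\sin\theta-1,\qquad\ddot\theta=u_2,$$

where the input components satisfy $|u_1|\le1.5$ and $|u_2|\le0.5$. The velocities are bounded and the stage cost is diagonal, quadratic and positive definite. Take the hover at the target position as origin, and let

$$\mathcal O=\{|\theta|<1,\ |\dot y_1|<0.3,\ |\dot y_2|<0.3,\ |\dot\theta|<0.2,\ |u_1-1|<0.5,\ |u_2|<0.5\}.$$

The steady pairs in $\mathcal O$ are the hovers at arbitrary positions. Since $f_c$ does not depend on the position, $\rho$ and $b$ do not depend on $\bar\ell$.

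At every hover the linearization consists of two integrator chains, of lengths 4 and 2, with outputs $y_1-0.4\,\theta$ and $y_2$. A sampled chain of length $j$ is reachable in $j$ steps, so $\Gamma\succ0$ for $N\ge5$. For fixed $T$, the matrix $\Gamma$ has a positive definite limit as $N\to\infty$. Hence one $\lambda$ serves all $N\ge5$.

At a hover, $\nabla\ell$ has only position components and is tangent to $\mathcal M$. So all four assumptions hold with data that are independent of $\bar\ell$.

For a hover at distance $d$, take $\eta=1$ and $\bar\ell$ a large multiple of $(1+d)^2$, so that $G=O(1+d)$. Proposition 1 then gives the following.

- One budget $K$ serves all distances, and $K=1$ for sufficiently fast sampling.
- The target is reached asymptotically, with all constraints satisfied, once $\gamma$ exceeds a fixed multiple of $KN(1+d)$.

If $\ell$ is replaced by $\sqrt{1+\ell}-1$, the gradient is bounded and we may take $\bar\ell=\infty$. A single tuning $(h,K,\gamma)$ then works from every hover in the plane. By (15), a fixed neighbourhood of the target is reached in time $O(1+d)$. The velocity bounds allow no better order.

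### 5.2. Two planar plants

Fix $N\ge3$ and $\tau$, and take $x=(y,w)$, $\mathbb U=[-1,1]$ and $\ell=\|z\|^2$. Consider

$$\dot y=u,\qquad\dot w=w+u,\tag{22}$$

and

$$\dot y=u,\qquad\dot w=\chi(w)(u-w)+u^2,\tag{23}$$

where $\chi\ge0$ is smooth, $\chi(0)=1$, and $\chi(w)=0$ for $|w|\ge\min\{1,T\}$.

Let $\mathcal O$ be a thin tube around the line $\{(y,0,0)\}$. For both plants this line is the set of steady pairs in $\mathcal O$, and $\nabla\ell$ is tangent to it. The sampled linearization has two distinct eigenvalues, each excited by the input. So Assumptions 1–4 hold. As in Section 5.1, a fixed budget gives convergence from rest at any distance $d$, for all $\gamma$ above a multiple of $1+d$.

In this subsection, constants may depend on $N$ and $\tau$ unless stated otherwise.

**Proposition 3.** *Consider the plant (22).*

1. *Remove the derivative penalty from (1). There is $d_0$ such that the closed loop started from rest at $y=d\ge d_0$ diverges for all $\gamma>0$, $h>0$ and $K\ge1$.*
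2. *Keep the penalty and fix $h>0$. There is $C_h$ such that this closed loop diverges for every $K$ whenever $\gamma\ge1$ and $d\ge C_h\gamma$.*
3. *Keep the penalty. There is $c_T>0$, depending only on $T$, such that if $Kh\le c_T\tau$ the origin is unstable for all large $\gamma$.*

**Proof.** While the applied inputs are nonpositive, we have $w\le0$ and $\frac d{dt}(y-w)=-w\ge0$. Thus $y\ge d-1$ as long as $w\ge-1$. From such a state, every admissible prediction has $y\ge d-C$ and $|w|\le C$. Put $J_0:=\gamma\ell(\zeta)+S$. For large $d$,

$$\frac{\partial J_0}{\partial u_i}\ge c(\gamma+1)d\quad(i<N),\qquad\frac{\partial J_0}{\partial u_N}=2(\gamma+1)u_N.$$

In case 1, $u_N$ therefore stays at zero, and each iteration decreases the other entries or leaves them at $-1$. Every computed input that is applied is negative.

In case 2, the derivatives of $\|f_c(\zeta)\|^2$ are bounded, so $\gamma^{-2}\partial J/\partial u_i\ge cd/\gamma-C$ for $i<N$. If $C_h$ is large, each iteration sets all these entries to $-1$.

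In both cases $w$ becomes negative and satisfies $\dot w\le w$ until it is below $-1$ at a sampling instant. From then on $\dot w\le w+1$ for every input, so $w\to-\infty$.

For item 3, the closed loop is linear near the origin, with a matrix that is continuous in $\epsilon$. At $\epsilon=0$ we have $r_{k+1}=e^{A\tau}\Theta r_k$. The map $(z,\mathbf u)\mapsto r$ is linear and onto, so the eigenvalues of $e^{A\tau}\Theta$ are closed-loop eigenvalues. Choose $c_T$ so that $Kh\le c_T\tau$ implies $2Kh\operatorname{tr}H<1-e^{-\tau}$. Then

$$\det(e^{A\tau}\Theta)=e^\tau\det(I-2hH)^K\ge e^\tau(1-2Kh\operatorname{tr}H)>1.$$

Some eigenvalue lies outside the closed unit disc, and this persists for small $\epsilon$. $\square$

The second plant shows that truncating the solver can be what makes the controller work.

**Proposition 4.** *For the plant (23), let (1) be minimized exactly at every sample. There is $d_0$ such that, for all $d\ge d_0$ and all $\gamma\ge0$, the closed loop started from rest at $y=-d$ does not converge to the target.*

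**Proof.** During the first $N$ samples, every admissible prediction has $y\le-d+C$. The predicted values of $w$, and their derivatives with respect to the inputs, are bounded independently of $d$. For large $d$, the function $J_0=\gamma\ell(\zeta)+S$ is therefore strictly decreasing in each $u_i$ with $i<N$, whatever $\gamma$ is. Its unique minimizer is $(1,\dots,1,0)$.

If $w\ge0$ and $u=1$, then $\dot w\ge1$. By induction over these samples, this plan ends with $w\ge T$ and $u_N=0$, so that $f_c(\zeta)=0$. It is therefore also the unique minimizer of $J$. After $N$ samples the plant has $w\ge T$. From then on $\dot w=u^2\ge0$, so $w$ never returns to zero. $\square$

Alamir's contraction condition does not hold throughout the region $w\ge T$, so this example lies outside his hypotheses. It does satisfy those of Proposition 1, because the truncated solver never enters that region.

## 6. Conclusion

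Under smoothness, interiority, controllability and descent conditions at the steady states, the terminal derivative penalty makes a fixed number of gradient steps sufficient to reach distant set-points. The budget does not depend on the penalty weight, and the implicit reference governor is the flow (18).

The results are nominal and concern the iteration (2). They do not cover the interior-point solver used in Alamir's experiments. The constants have not been evaluated numerically, and the factor $KN$ in (14) is not claimed to be optimal. Since the motion along the steady-state manifold has speed proportional to $1/\gamma$, the weight should not be taken larger than needed.
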